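# The Number of Iterations of the Bilinear Algorithm for Optimizing over the Efficient Set under a Random Least-Index Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bilinear algorithm of Jorge (2005) maximizes a linear function over the efficient set of a multiple objective linear program by passing to ever better efficient faces. It does not specify which improving face is taken. We take the first one reached by depth-first branching on the complementarity conditions (the least-index rule), and ask how the number of improving iterations depends on the numbering of the $n$ variables. A bad numbering can make it exponential, even with two objectives. Under a uniformly random numbering its expectation is at most $e^{2\sqrt n}$ for every problem, and at most $2e^{2\sqrt n}$ if the numbering is redrawn at each iteration. For both versions, the worst case over all problems and starting points is $e^{\Theta(\sqrt n)}$. The lower bound needs only two objectives when the numbering is kept. When it is redrawn, the matching bound uses up to $2^n$ objectives, and we obtain $e^{\Omega(n^{1/3})}$ with at most $n$ objectives.

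**Key words.** bilinear programming, least-index rule, multiple objective linear programming, optimization over efficient sets, randomized algorithms.

## 1. Introduction

Consider a polyhedron $X=\{x\in\mathbb R^n : Ax=b,\ x\ge 0\}$ and a $k\times n$ matrix $C$, with $k\ge2$. They define the multiple objective linear program

$$P\equiv\operatorname{VMAX}\{Cx : x\in X\}.$$

Vector inequalities are componentwise, $e$ is the vector of ones, and $e_i$ is the $i$th unit vector.

DEFINITION 1.1. The efficient set $E^P$ consists of the points $\bar x\in X$ such that every $x\in X$ with $Cx\ge C\bar x$ has $Cx=C\bar x$.

We assume $E^P\neq\varnothing$ and, given $v\in\mathbb R^n$, study the problem

$$Q\equiv\max\{v^tx : x\in E^P\}.$$

This nonconvex problem goes back to Philip (1972), whose cutting plane approach was developed by Ecker and Song (1994). Benson (1992) gave a search through nonadjacent extreme points, and Sayin (2000) a top-down search of faces. The algorithm *EFC* of Jorge (2005) solves a bilinear program to find an efficient face that improves on the current value, maximizes $v^tx$ over that face, and repeats. Jorge bounded its number of iterations by the number of efficient extreme points plus one. He observed averages below 8 and suggested that such low counts might be inherent in the method. We know of no better upper bound for *EFC*, and of no proved lower bound.

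The count is not determined by the problem and the starting point, because the bilinear program usually has many optimal solutions. Such programs can be solved by branching on complementarity conditions (see Audet et al. (1999)). If the branching is depth first and follows the order of the indices, the face returned depends on how the variables happen to be numbered. We call this choice the least-index rule, by analogy with Bland (1977). How much does the numbering matter, and what happens if it is random?

We prove the following statements about the number of improving iterations under this rule.

(i) With a uniformly random numbering, its expectation is at most $e^{2\sqrt n}$. With a fresh numbering at each iteration, it is at most $2e^{2\sqrt n}$. No boundedness or nondegeneracy is assumed.

(ii) There are bicriteria problems on which some numbering takes at least $(3/2)^{n/2}-2$ iterations. On the same problems, one random numbering takes $e^{(1-o(1))\sqrt n}$ in expectation, while redrawing takes $O(n^2)$.

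(iii) Redrawing is not polynomial in general. It can take $e^{\Omega(n^{1/3})}$ expected iterations on explicit problems with $k\le n$, and $e^{\Omega(\sqrt n)}$ on problems with $k\le 2^n$.

The lower bounds use specified efficient starting points. All the bounds count bilinear programs, not running time, and we do not claim that the solver in Jorge's experiments follows the least-index rule. One can also change the algorithm, for instance by bisecting on the objective level as Benson (1993) does in a special case, and obtain bounds that depend on the size of the data. Our subject is *EFC* itself.

The proof of (i) adapts the analysis of the Random-Facet simplex rule by Kalai (1992) and Matoušek et al. (1996); see also Gärtner (2002). As Friedmann et al. (2014) explain, that analysis does not carry over to a simplex method driven by a single permutation. In our setting it does, and it needs no convexity. The counting in (ii) is related to the examples of Matoušek (1994) and to the randomized counter of Friedmann et al. (2014). The main construction of the paper is the one for (iii).

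Section 2 recalls the algorithm and defines the rule. Sections 3, 4 and 5 prove (i), (ii) and (iii), respectively, and Section 6 concludes.

## 2. Definitions and Preliminaries

### 2.1. THE BILINEAR ALGORITHM

Let $J=\{1,\dots,n\}$. For a descriptor set $S\subseteq J$, put

$$F(S)=\{x\in X : x_j=0\ \text{for all } j\in S\},\qquad \varphi(S)=\sup\{v^tx : x\in F(S)\},$$

with $\sup\varnothing=-\infty$. The bilinear program $T(\alpha)$ minimizes $s^tx$ subject to

$$\lambda^tC+u^tA+s^t=0,\qquad s\ge0,\quad \lambda\ge e, \tag{1}$$

$$Ax-by=0,\qquad v^tx-\alpha y\ge1,\qquad x\ge0,\quad y\ge1. \tag{2}$$

Let $\mathcal S$ be the family of supports $\{j : s_j>0\}$ of solutions of (1). By scaling, $\lambda\ge e$ may be replaced by $\lambda>0$ in this definition. We call $S\in\mathcal S$ *improving at level* $\alpha$ if $\varphi(S)>\alpha$.

PROPOSITION 2.1 (Jorge (2005), Proposition 3.1 and proof of Theorem 3.1). *The set $E^P$ is the union of the faces $F(S)$, $S\in\mathcal S$. Program $T(\alpha)$ has a feasible solution of value $0$ in which $s$ has support $S$ if, and only if, $S$ is improving at level $\alpha$.*

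Algorithm *EFC* starts with $\alpha^0=v^t\hat x^0$, where $\hat x^0$ is any efficient point. In iteration $i$ it solves $T(\alpha^i)$, and stops if there is no solution of value $0$. Otherwise it takes the support $J^i$ of the vector $s$ obtained and sets $\alpha^{i+1}=\varphi(J^i)$. If this value is infinite, it reports that $Q$ is unbounded.

We count only the improving iterations, that is, those which produce a set $J^i$. A run has at most one other iteration.

### 2.2. THE LEAST-INDEX RULE

A *numbering* is a linear order $\pi$ on $J$. For distinct sets $S,S'\subseteq J$, we say that $S$ *precedes* $S'$ if the first index of their symmetric difference belongs to $S'$. In particular, a set precedes its proper supersets.

DEFINITION 2.1. The least-index rule selects an optimal solution of $T(\alpha)$ whose support is the first improving set. This set is denoted by $S_\pi(\alpha)$.

To see the connection with branching, split on "$s_j=0$ or $x_j=0$" in the order $\pi$, trying $s_j=0$ first. A leaf imposes $x_K=0$ and $s_{J\setminus K}=0$ for some $K\subseteq J$. Every improving set gives a feasible leaf, and the set $K$ of every feasible leaf includes an improving set. Hence the first feasible leaf is $K=S_\pi(\alpha)$.

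We will also need a greedy description. We write $K-j$ for $K\setminus\{j\}$.

LEMMA 2.1. *Let $\mathcal F$ be a nonempty family of subsets of $J$. Start with $K=J$, scan the indices in the order $\pi$, and delete $j$ whenever $K-j$ includes a member of $\mathcal F$. The final $K$ is the first member $S$ of $\mathcal F$.*

*Proof.* Suppose that $K$ agrees with $S$ on the indices already scanned, and let $j$ be the next one. If $j\notin S$, it is deleted. If $j\in S$, a member of $\mathcal F$ inside $K-j$ would precede $S$, so $j$ is kept. □

We say that the numbering is *kept* if one uniformly random $\pi$ serves for the whole run. It is *redrawn* if each iteration uses an independent uniformly random $\pi$.

## 3. Upper Bounds

For $\theta>0$ define

$$\Lambda_n(\theta)=\sum_{l=0}^n\binom nl\frac{\theta^l}{l!}.$$

The number $\Lambda_n(1)$ is the expected number of increasing subsequences of a random permutation (Lifschitz and Pittel (1981)). Comparing coefficients of $\theta$ gives

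$$\Lambda_0(\theta)=1,\qquad \Lambda_n(\theta)=\Lambda_{n-1}(\theta)+\frac\theta n\sum_{r=1}^n\Lambda_{n-r}(\theta). \tag{3}$$

Moreover, $\Lambda_n(\theta)\le\sum_l(\theta n)^l/(l!)^2\le e^{2\sqrt{\theta n}}$. For fixed $\theta$, the term $l=\lfloor\sqrt{\theta n}\rfloor$ and Stirling's formula show that $\Lambda_n(\theta)=e^{(2-o(1))\sqrt{\theta n}}$.

DEFINITION 3.1. Let $\mathcal F$ be a family of subsets of $J$ and let $\varphi:\mathcal F\to\mathbb R\cup\{+\infty\}$ be arbitrary. A member of $\mathcal F$ is a record if its value exceeds that of every member preceding it.

Records are the Pareto optimal sets for two rankings. Beier et al. (2007) bound their expected number by a polynomial when one ranking comes from bounded random weights of bounded density. A random lexicographic ranking behaves differently.

THEOREM 3.1. *For every $\mathcal F$ and $\varphi$, the expected number of records under a uniformly random numbering is at most $\Lambda_n(1)$.*

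*Proof.* We use induction on $n$; the cases $n=0$ and $\mathcal F=\varnothing$ are trivial. Fix a member $S^*$ of maximum value. For $j\in J$, let $m_j$ be the largest value of a member avoiding $j$, or $-\infty$ if there is none. List the elements of $S^*$ as $j_1,\dots,j_a$, with $m_{j_1}\le\dots\le m_{j_a}$.

Condition on the first index $j$ of the numbering. The members avoiding $j$ precede all the others. By induction they contribute at most $\Lambda_{n-1}(1)$ records in expectation.

A record containing $j$ has value above $m_j$. There is no such record if $j\notin S^*$. If $j=j_r$, such a record is also a record of the fixed subfamily $\{S\in\mathcal F:\varphi(S)>m_{j_r}\}$. Every member of this subfamily contains $j_1,\dots,j_r$, and the other $n-r$ indices are in uniformly random order. Its expected number of records is therefore at most $\Lambda_{n-r}(1)$.

Averaging over $j$ and applying (3) completes the induction. □

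The bound is attained by the family of all subsets with $\varphi(S)=\sum_{j\in S}2^{-j}$, for which every step of the proof is an equality.

THEOREM 3.2. *For every problem $Q$ with $n$ variables and every efficient starting point, the expected number of improving iterations under the least-index rule is at most $\Lambda_n(1)\le e^{2\sqrt n}$ if the numbering is kept, and at most $2\Lambda_n(1)$ if it is redrawn.*

*Proof.* Let $\mathcal F$ be the family of sets that are improving at level $\alpha^0$. For $\alpha\ge\alpha^0$, the set $S_\pi(\alpha)$, when it exists, is a record of $\mathcal F$ for $\pi$. The sets selected in a run are distinct, so Theorem 3.1 proves the first bound.

For the second, let $\Phi(\alpha)$ be the expected number of records with value above $\alpha$. Then $0\le\Phi\le\Lambda_n(1)$. Suppose that the current level $\alpha$ can be improved. The next level is $Y=\varphi(S_\pi(\alpha))$. Let $Y'=\varphi(S_{\pi'}(\alpha))$ for an independent numbering $\pi'$. Whenever $Y'\le Y$, the numbering $\pi'$ has a record with value in $(\alpha,Y]$. Consequently

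$$\mathbb E[\Phi(\alpha)-\Phi(Y)]\ \ge\ \Pr(Y'\le Y)\ \ge\ \tfrac12 .$$

Thus each improving iteration lowers $\Phi$ by at least $1/2$ in conditional expectation. The number of iterations is bounded, and the total decrease is at most $\Lambda_n(1)$. Summing over the iterations gives the result. □

## 4. A Bicriteria Example

Let $p\ge2$. The example has $n=2p$ nonnegative variables $x_i^-,x_i^+$, $i=1,\dots,p$, and the constraints

$$x_i^+-x_i^-+\tfrac13\,(x_{i-1}^++x_{i-1}^-)=2\cdot9^{1-i},\qquad i=2,\dots,p. \tag{4}$$

Associate with $x$ the affine function

$$g_x(\tau)=\sum_{i=1}^px_i^++\tau\,(x_1^--x_1^+).$$

The two objectives are $-g_x(0)$ and $-g_x(1)$, and $v^tx=g_x(0)$. So $Q$ minimizes the first objective over the efficient set, as in Case 3 of Jorge's experiments.

### 4.1. THE DESCRIPTOR SETS

Normalize the weights as $\lambda=(1-u_1,u_1)$ with $0<u_1<1$. Let $u_2,\dots,u_p$ be the multipliers of (4), and put $u_{p+1}=0$. The equation in (1) becomes

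$$s_i^-(u)=u_i-\tfrac13u_{i+1},\qquad s_i^+(u)=1-u_i-\tfrac13u_{i+1}.$$

For $x\in X$ we then have

$$s(u)^tx=g_x(u_1)-\ell(u),\qquad\text{where } \ell(u)=2\sum_{i=2}^p9^{1-i}u_i. \tag{5}$$

The polytope $D=\{u\in\mathbb R^p:s(u)\ge0\}$ is the cube of Klee and Minty (1972). Its vertices correspond to the strings $\sigma\in\{-,+\}^p$: for each $i$, the slack $s_i^{\sigma_i}$ vanishes and the other slack of the pair is positive. Gärtner et al. (2013) showed that this cube has a planar projection preserving all its vertices. We use an explicit projection of that kind.

At a vertex, $u_i$ equals $u_{i+1}/3$ or $1-u_{i+1}/3$. In both cases

$$u_i(1-u_i)=\tfrac29u_{i+1}+\tfrac19u_{i+1}(1-u_{i+1}),$$

and hence $\ell(u)=u_1(1-u_1)$.

The maps $\tau\mapsto\tau/3$ and $\tau\mapsto1-\tau/3$ send $[0,1]$ onto disjoint intervals. The first coordinates of the vertices are therefore distinct. Denote them by $0=\tau_0<\dots<\tau_M=1$, where $M=2^p-1$. For the same reason, the resulting ranking of the strings is *triangular*, meaning that the strings with any given prefix are consecutive. Let $S_r$ be the support of $s$ at the vertex with first coordinate $\tau_r$.

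LEMMA 4.1. *The least-index rule selects only sets $S_r$ with $0<r<M$. These belong to $\mathcal S$ and satisfy $\varphi(S_r)=\tau_r\tau_{r+1}$. There is an efficient point of value $0$.*

*Proof.* By (5), each $g_x$ with $x\in X$ satisfies $g_x(\tau_r)\ge\tau_r(1-\tau_r)$ for all $r$. Conversely, let an affine function $g$ satisfy these inequalities. Then $g(u_1)-\ell(u)\ge0$ on $D$. By Farkas' lemma and the identity $s_p^-+s_p^+=1$, this function equals $s(u)^tx$ for some $x\ge0$. Comparing coefficients gives $x\in X$ and $g=g_x$.

For $0<r<M$ we have $0<\tau_r<1$, so $S_r\in\mathcal S$. By (5), $F(S_r)$ corresponds to those of the above lines which pass through $(\tau_r,\tau_r(1-\tau_r))$. They range between the chords of the parabola over $[\tau_{r-1},\tau_r]$ and $[\tau_r,\tau_{r+1}]$. Their values at $0$ thus fill the interval $[\tau_{r-1}\tau_r,\ \tau_r\tau_{r+1}]$. This gives $\varphi(S_r)$ and, for $r=1$, an efficient point of value $0$.

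Finally, let $S\in\mathcal S$ be the support of $s(u)$, and let $x\in F(S)$. Write $u$ as a convex combination of vertices of $D$ with positive coefficients. At each of them the support of $s$ lies in $S$, so $s^tx=0$. If only the vertices $0$ and $M$ were used, both would be needed since $0<u_1<1$. Then (5) would force $g_x\equiv0$, which is impossible. Hence $S\supseteq S_r$ for some $0<r<M$. We have $\varphi(S_r)\ge\varphi(S)$, and $S_r$ equals or precedes $S$. □

### 4.2. THE NUMBER OF ITERATIONS

THEOREM 4.1. *Start EFC on this example at an efficient point of value $0$, and use the least-index rule.*

*(a) If the numbering is kept, the expected number of improving iterations is at least $\Lambda_p(1/2)-2=e^{(1-o(1))\sqrt n}$.*

*(b) For some fixed numbering there are at least $(3/2)^p-2$ improving iterations.*

*(c) If the numbering is redrawn, their expected number is at most $2p^2+1$.*

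*Proof.* With a fixed numbering, the algorithm visits exactly the records of $\{S_1,\dots,S_{M-1}\}$. These include all but at most two of the records of $\{S_0,\dots,S_M\}$, ranked by $r$.

A numbering orders the pairs $\{x_i^-,x_i^+\}$ by their earlier members, and in each pair it prefers the sign of the earlier member. The sets $S_r$ are ordered lexicographically by these preferences. For a uniform numbering, the order of the pairs and the preferred signs are uniform and independent.

(a) We show by induction that every triangular ranking of $\{-,+\}^p$ has $\Lambda_p(1/2)$ records in expectation. Note that fixing any coordinates leaves a triangular ranking on the others. Let $\sigma^*$ be the best string and let $i$ be the first pair. The strings with the preferred sign at $i$ come first and contribute $\Lambda_{p-1}(1/2)$.

If that sign is $\sigma_i^*$, there are no further records. Otherwise, the strings that beat the whole first half are exactly those with prefix $\sigma^*_1\cdots\sigma^*_i$, and they contribute $\Lambda_{p-i}(1/2)$. Averaging over $i$ and the sign gives (3) with $\theta=1/2$.

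(b) Keep the pairs in the order $1,\dots,p$ and choose only the preferred signs at random. The same argument, always with $i=1$, gives $(3/2)^p$ records in expectation. Some choice gives at least as many.

(c) Now let $\sigma^*$ be the string of $S_{M-1}$. After the first iteration the level is the value of a string $\sigma$. Suppose that $\sigma$ first differs from $\sigma^*$ at position $i$. By triangularity, every string selected later agrees with $\sigma^*$ before position $i$. With probability $1/(2p)$ the next numbering starts with $x_i^{\sigma_i^*}$, and then the selected string also agrees at position $i$. The common prefix can grow at most $p$ times, and each growth takes at most $2p$ iterations in expectation. □

## 5. Lower Bounds for a Redrawn Numbering

Theorem 4.1(c) might suggest that redrawing always leads to polynomially many iterations. To refute this, we build a counter whose digits are decided in nearly the right order by almost every numbering. The use of many variables to steer a random order follows Friedmann et al. (2014). A small fraction of the digits will still be decided out of order, and in a binary counter one such mistake can skip half of the count. We therefore use a redundant expansion, in the spirit of the robust encoders of Daubechies et al. (2006).

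### 5.1. A COUNTER THAT TOLERATES MISTAKES

On $[0,1]$ let

$$\gamma_0(z)=\frac z2,\qquad\gamma_1(z)=\min\Big\{2z,\ \frac{1+2z}3\Big\}.$$

For $\xi\in\{0,1\}^L$ put $f(\xi)=\gamma_{\xi_1}\circ\dots\circ\gamma_{\xi_L}(1)$. Both maps are strictly increasing and $\gamma_0\le\gamma_1$, so $f$ is nondecreasing in each digit. Its values lie in $(0,1]$, and $f(e)=1$.

DEFINITION 5.1. Position $i$ of $\xi$ is wasteful at level $\alpha$ if $\xi_i=1$ and $f(\xi_1,\dots,\xi_{i-1},0,1,\dots,1)>\alpha$.

LEMMA 5.1. *If $0\le\alpha<f(\xi)$ and $\xi$ has $\beta$ wasteful positions, then $f(\xi)-\alpha\le(2/3)^L\,3^\beta$.*

*Proof.* Put $z_L=1$ and $z_{i-1}=\gamma_{\xi_i}(z_i)$, so that $z_0=f(\xi)$. Put $\zeta_0=\alpha$, and define successively $\zeta_i\in[0,z_i)$ by $\gamma_{\xi_i}(\zeta_i)=\zeta_{i-1}$. Consider the ratio $(z_{i-1}-\zeta_{i-1})/(z_i-\zeta_i)$.

It is always at most $2$, and it equals $1/2$ if $\xi_i=0$. If $\xi_i=1$ and $i$ is not wasteful, then $\zeta_{i-1}\ge\gamma_0(1)=1/2$. Hence $\zeta_i\ge1/4$, and the ratio is $2/3$. Multiply the $L$ ratios and use $z_L-\zeta_L\le1$. □

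### 5.2. REALIZATION AS A MULTIPLE OBJECTIVE PROGRAM

Let $\mathcal R$ be a nonempty family of subsets of a finite set $I$, closed under taking supersets.

DEFINITION 5.2. A matrix $C$ with columns indexed by $I$ realizes $\mathcal R$ if:

(a) for every $\lambda>0$, the set $\{j:(\lambda^tC)_j<0\}$ belongs to $\mathcal R$;

(b) for every minimal $S\in\mathcal R$, some $\lambda>0$ makes $\lambda^tC$ negative on $S$ and zero elsewhere.

LEMMA 5.2. *Every such family is realized by a matrix with at most $2^{|I|}+|I|$ rows. If $\mathcal R=\{S:\nu(S)\ge a\}$, where $\nu(S)=\sum_{j\in S}\nu_j$ and the $\nu_j$ and $a\le\nu(I)$ are positive integers, then $|I|$ rows suffice.*

*Proof.* In general, take the rows $-e_j^t$ for $j\in I$, and a row $c^S=e^t/(|I|+1)-\sum_{j\in S}e_j^t$ for each minimal $S$.

Suppose that (a) fails for some $\lambda$. Then the set $V=\{j:(\lambda^tC)_j\ge0\}$ meets every minimal $S$. The sum over $V$ of each row $c^S$ is negative, and that of each other row is nonpositive. This contradicts the definition of $V$.

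For (b), give $c^S$ weight $1$ and the other rows $c^{S'}$ small positive weights. The combination is negative on $S$ and positive elsewhere. Use the rows $-e_j^t$ to cancel the positive entries, and give weight $1$ to those with $j\in S$.

In the threshold case, put $\omega=\nu(I)-a+\frac12$ and $C=\omega\,\mathrm{Id}-e\nu^t$. If $e^t\lambda=1$, then $(\lambda^tC)_j=\omega\lambda_j-\nu_j$. Summing over $V$ gives $\nu(V)\le\omega$, and (a) follows by integrality. For (b), take $\lambda_j=\nu_j/\omega$ outside $S$ and $\lambda_j=\eta\nu_j/\omega$ on $S$, where $\eta=(\nu(S)-a+\frac12)/\nu(S)\in(0,1)$. These weights sum to $1$. □

Now let $I$ be the disjoint union of a *pool* $U$ and *groups* $G_1,\dots,G_L$, each group having $5L$ elements. Let $\rho_1,\dots,\rho_L$ be nondecreasing $0/1$ functions on the subsets of $U$ with $\rho_i(U)=1$, and write $\rho=(\rho_1,\dots,\rho_L)$. Define

$$\mathcal R=\{S\subseteq I:\ \text{for every } i,\ \ S\cap G_i\ne\varnothing\ \text{ or }\ \rho_i(S\cap U)=1\}. \tag{6}$$

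Let $\xi_i(S)=1$ if $S\cap G_i=\varnothing$, and $\xi_i(S)=0$ otherwise.

The *counter problem* has variables $w_j\in[0,1]$ for $j\in I$ and $z_0,\dots,z_{L-1}\ge0$. With the constant $z_L=1$, its constraints are

$$z_{i-1}\le2z_i,\qquad z_{i-1}\le\frac{1+2z_i}3,\qquad z_{i-1}\le\frac{z_i}2+w_j\quad(j\in G_i), \tag{7}$$

for $i=1,\dots,L$. The objectives are $Cw$, where $C$ realizes $\mathcal R$, and $v^tx=z_0$. After slack variables are added, $X$ is a polytope in standard form with $2|I|\le n\le4|I|$. We identify $j\in I$ with the index of $w_j$.

LEMMA 5.3. *In the counter problem, $\varphi(S)=f(\xi(S))$ for all $S\subseteq I$. The least-index rule selects the first $S\in\mathcal R$ with $f(\xi(S))>\alpha$. The point with $w=0$ and $z_0=\dots=z_{L-1}=0$ is efficient.*

*Proof.* On $F(S)$, the constraints (7) imply $z_{i-1}\le\gamma_{\xi_i(S)}(z_i)$. Equality throughout is feasible when $w_j=1$ outside $S$. This proves the first claim.

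Let $S'\in\mathcal S$ arise from weights $\lambda$, with $F(S')\neq\varnothing$, and put $c=C^t\lambda$. By complementary slackness, $F(S')$ is the set of maximizers of $c^tw$ over $X$. Taking $z_{i-1}=z_i/4$ extends any $w\in[0,1]^I$ to a feasible point at which all the $z_i$ and all the slacks of (7) are positive. So the only variables vanishing on all of $F(S')$ are the $w_j$ with $c_j<0$ and the slacks $1-w_j$ with $c_j>0$. The set $S'$ consists of exactly these, since omitting one would enlarge the face.

By (a), $S'$ therefore includes a member of $\mathcal R$. By (b) and linear programming duality, every minimal member of $\mathcal R$ occurs as such an $S'$. A subset precedes its supersets and has at least their value, so the second claim follows. The stated point lies in $F(S)$ for every minimal $S\in\mathcal R$, and is thus efficient. □

All the runs below start at this point, so $\alpha^0=0$, and they end at level $1$. Fix a level $\alpha\in[0,1)$, and let $\beta$ be the number of wasteful positions of $\xi(S_\pi(\alpha))$.

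Every $S\in\mathcal R$ satisfies $\xi(S)\le\rho(S\cap U)$. It follows that a set $K\subseteq I$ meeting every group includes a member of $\mathcal R$ of value above $\alpha$ if, and only if, $f(\rho(K\cap U))>\alpha$. For sufficiency, remove from $K$ each group $G_i$ with $\rho_i(K\cap U)=1$.

Consequently, as long as every group has an unscanned index, the procedure of Lemma 2.1 acts on $U$ as the following *pool scan*:

> Start with $K=U$. Scan $U$ in the order $\pi$, deleting $l$ whenever $f(\rho(K-l))>\alpha$.

LEMMA 5.4. *Suppose that, while every group still has an unscanned index, the pool scan reaches a set $K$ such that $\rho_j(K)=1$ for all $j>i$, and such that either $\rho_i(K)=0$ or $f(\rho(K)-e_i)\le\alpha$. Then position $i$ of $\xi=\xi(S_\pi(\alpha))$ is not wasteful.*

*Proof.* Since $S_\pi(\alpha)\cap U\subseteq K$, we have $\xi\le\rho(K)$. If $\xi_i=1$, then $\rho_i(K)=1$ and $(\xi_1,\dots,\xi_{i-1},0,1,\dots,1)\le\rho(K)-e_i$. Now use the monotonicity of $f$. □

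### 5.3. TWO PROBABILISTIC ESTIMATES

LEMMA 5.5. *Suppose that $\Pr(\beta>L/4)\le2^{-L}$ at every level $\alpha<1$ that is either $0$ or a value of $f$. Then, with a redrawn numbering, the expected number of improving iterations is at least $1.13^L/2$.*

*Proof.* We have $(2/3)\,3^{1/4}<0.88$. By Lemma 5.1, the conditional expected gain of each iteration is at most $0.88^L+2^{-L}\le2\cdot0.88^L$. The gains add up to $1$, and $1/0.88>1.13$. □

From now on $\varepsilon=2^{-18}$.

LEMMA 5.6. *Let $H_0,\dots,H_L$ be random objects. For $1\le i\le j\le L$, let $B_{ij}$ be an event determined by $H_0,\dots,H_j$, with*

$$\Pr(B_{ij}\mid H_0,\dots,H_{j-1})\le\varepsilon^{\,j-i+1}. \tag{8}$$

*Then the probability that more than $L/4$ of these events occur is at most $8^{-L}$.*

*Proof.* Let $Y_j$ count the events among $B_{1j},\dots,B_{jj}$ that occur. If $Y_j\ge d\ge1$, one of them has $j-i+1\ge d$. The conditional probability of this is at most $2\varepsilon^d\le2^{-17d}$. Hence

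$$\mathbb E[2^{16Y_j}\mid H_0,\dots,H_{j-1}]\le1+\sum_{d\ge1}2^{-d}=2 .$$

So $\mathbb E\,2^{16\sum_jY_j}\le2^L$, and Markov's inequality gives the bound $2^L/2^{4L}$. □

### 5.4. EXPLICIT PROBLEMS WITH FEW OBJECTIVES

In the first construction, each digit has its own part of the pool.

THEOREM 5.1. *For every $L\ge1$ there is a counter problem with $k\le n\le820L^3$, and with integer data of absolute value $O(n)$, on which the least-index rule with a redrawn numbering, started at level $0$, takes at least $1.13^L/2$ improving iterations in expectation.*

*Proof.* Put $h=50L$ and $q=4Lh$. Let $U$ consist of disjoint blocks $U_1,\dots,U_L$ of size $q$. Define

$$\rho_i(K)=1\iff|K\cap U_i|\ge a_i,\qquad a_i=q-(2i-1)h+1.$$

The $i$th condition in (6) is a threshold condition on $U_i\cup G_i$, with threshold $a_i$, weight $1$ on $U_i$ and weight $a_i$ on $G_i$. The block diagonal matrix formed from the threshold matrices of Lemma 5.2 therefore realizes $\mathcal R$, with $k=|I|=200L^3+5L^2$. Clearing denominators gives data of the stated size.

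Generate the numbering by giving the indices independent uniform times in $[0,1]$. Let $\tau_i$ be the time at which the pool scan meets the index of rank $(2i-1)h$ within $U_i$. All earlier indices of $U_i$ are deleted, since their deletion leaves $\rho$ unchanged. Thus $\rho_i(K)=1$ before time $\tau_i$. Just after that time, either $\rho_i(K)=0$ or $f(\rho(K)-e_i)\le\alpha$. Put

$$B_{ii}=\{\tau_i>i/(2L)\},\qquad B_{ij}=\{\tau_j\le i/(2L)\}\quad(j>i).$$

Let $H_j$ be the times in $U_j$, and let $H_0$ be trivial.

The number of indices of $U_j$ with time at most $i/(2L)$ is binomial with mean $2ih$. With $d=j-i$, the event $B_{ij}$ requires a one-sided deviation of at least $|2d-1|h$. By Hoeffding (1963), a one-sided deviation of at least $\delta$ in $q$ trials has probability at most $e^{-2\delta^2/q}$. Here this gives $e^{-25(2d-1)^2}\le\varepsilon^{d+1}$. The blocks are independent, so (8) holds.

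Except with probability at most $L\,2^{-5L}$, every group has an index with time above $1/2$. In that case Lemma 5.4, applied just after $\tau_i$, shows that position $i$ can be wasteful only if some $B_{ij}$ with $j\ge i$ occurs. By Lemma 5.6,

$$\Pr(\beta>L/4)\le8^{-L}+L\,2^{-5L}\le2^{-L}.$$

Lemma 5.5 completes the proof. □

### 5.5. THE MATCHING BOUND

Above, each digit needs $\Theta(L^2)$ indices to fix the moment at which it is decided. We now let all the digits share one pool of that size. The functions $\rho_i$ will be random monotone disjunctive normal forms, of the kind introduced by Talagrand (1996). Their thresholds are sharp, and yet only $O(L)$ indices are needed to keep one of them true.

THEOREM 5.2. *For every $L\ge100$ there is a counter problem with $n=O(L^2)$ and $k\le2^n$ on which the least-index rule with a redrawn numbering, started at level $0$, takes at least $1.13^L/2$ improving iterations in expectation.*

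*Proof.* Put

$$h=200L,\qquad |U|=N=4Lh/\varepsilon,\qquad p_i=1-\frac i{2L},\qquad M_i=\Big\lceil\frac\varepsilon4\,p_i^{-h}\Big\rceil .$$

The numbers $p_iN$ are integers. For $1\le i\le L$ we have $(p_{i-1}/p_i)^h\ge(1+\frac1{2L})^{200L}\ge e^{50}\geq\varepsilon^{-4}$. In particular $p_i^h\le\varepsilon/4$, and so

$$\varepsilon/4\le M_ip_i^h\le\varepsilon/2. \tag{9}$$

A *term* is the set of values of $h$ independent uniform draws from $U$. Give digit $i$ a list of $M_i$ terms, all the terms being independent. Let $\rho_i(K)=1$ if $K$ includes one of them. Conditioned on lying in a fixed set $K$ with $|K|\ge N/2$, a term contains a given index with probability at most

$$h/|K|\le\varepsilon/(2L). \tag{10}$$

Fix $\alpha\in[0,1)$. We first bound $\Pr(\beta>L/4)$ with both the numbering and the terms random. Let $H_0$ be the numbering and $H_j$ the list of digit $j$.

*Truncated scans.* For $0\le i\le L$, let scan $i$ be the pool scan with $\rho$ replaced by $\rho^i=(\rho_1,\dots,\rho_i,1,\dots,1)$. It depends only on $H_0,\dots,H_i$. By monotonicity, its final set is inclusion-minimal subject to $f(\rho^i(K))>\alpha$. That set is therefore a union of at most $L$ terms, and the scan refuses at most $Lh<N/2$ deletions. So it reaches every size down to $N/2$ within the first $N/2+Lh$ pool indices.

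Let $K_i$ be the set of size $p_iN$ reached by scan $i$. Define the events

$$B_{ii}=\{\rho_i(K_i)=1\ \text{ and }\ f(\rho^i(K_i)-e_i)>\alpha\},$$

$$B_{ij}=\{\rho_j(K_i-l)=0\ \text{ for some } l\in U\}\qquad(j>i).$$

*Verification of (8) for $j>i$.* The conditioning fixes $K_i$. Put $d=j-i$. The number of terms of digit $j$ inside $K_i$ is binomial. By (9), its mean satisfies

$$\mu=M_jp_i^h\ge\varepsilon^{1-4d}/4\ge2(d+2).$$

By Chebyshev's inequality, there are fewer than $d+2$ such terms with probability at most $4/\mu\le16\varepsilon^{4d-1}\le\varepsilon^{d+1}/2$. If there are at least $d+2$, the first $d+2$ have a common index with probability at most

$$|K_i|\Big(\frac h{|K_i|}\Big)^{d+2}\le200L\Big(\frac\varepsilon{2L}\Big)^{d+1}\le\frac{\varepsilon^{d+1}}2,$$

where we used (10) and $L\ge100$. If they have no common index, $B_{ij}$ does not occur. This proves (8) in this case.

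*Verification of (8) for $j=i$.* The conditioning fixes scan $i-1$. If scans $i-1$ and $i$ agree until they reach size $p_iN$, then $B_{ii}$ requires a fixed set of that size to include a term of digit $i$. By (9), this has probability at most $\varepsilon/2$.

Suppose instead that $B_{ii}$ occurs and that the two scans disagree earlier. Let the first disagreement be at a set $K\supseteq K_i$ and an index $l$. Since $\rho^i\le\rho^{i-1}$, scan $i-1$ deletes $l$ and scan $i$ keeps it. Necessarily $\rho_i(K-l)=0$, whereas $B_{ii}$ gives $\rho_i(K)=1$.

If $\rho^{i-1}(K-l)=\rho^{i-1}(K)$, the refusal would mean that $f(\rho^i(K)-e_i)\le\alpha$. By monotonicity the same would hold at $K_i$, contrary to $B_{ii}$. Hence $(K,l)$ is one of the at most $L$ steps of scan $i-1$ at which $\rho^{i-1}$ changes. These steps are fixed by the conditioning.

At any one of them, $\rho_i(K)=1$ and $\rho_i(K-l)=0$ require the first term of digit $i$ inside $K$ to contain $l$. By (10), the total probability over these steps is at most $\varepsilon/2$. This completes the proof of (8).

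*Counting wasteful positions.* Put $a=N/2+Lh$. A given group is scanned entirely before pool index number $a+1$ with probability

$$\binom{a+5L}{5L}\Big/\binom{N+5L}{5L}\le\Big(\frac{a+5L}{N+5L}\Big)^{5L}\le0.6^{5L}\le8^{-L}.$$

Suppose that this happens to no group and that, for a given $i$, none of the events $B_{ij}$ with $j\ge i$ occurs. Every set tested by scan $i$ until it reaches $K_i$ includes $K_i-l$ for some $l$. So $\rho=\rho^i$ on all these sets, and the true pool scan reaches $K_i$ at the same moment. Lemma 5.4 applies to $K_i$, and position $i$ is not wasteful. Lemma 5.6 now gives

$$\Pr(\beta>L/4)\le(L+1)\,8^{-L}.$$

*Fixing the terms.* At most $2^L$ levels appear in Lemma 5.5, and they do not depend on the terms. Sum, over these levels, the probability with respect to $\pi$ alone that $\beta>L/4$. The expectation of the sum over the terms is at most $(L+1)4^{-L}\le2^{-L}$. Some choice of terms therefore satisfies the hypothesis of Lemma 5.5. Realize its family (6) by the general part of Lemma 5.2. Then $n\le4(N+5L^2)=O(L^2)$ and $k\le 2^{|I|}+|I|\le2^n$. □

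COROLLARY 5.1. *Consider all problems with at most $n$ variables and any number of objectives, and all efficient starting points. The largest expected number of improving iterations of EFC under the least-index rule is $e^{\Theta(\sqrt n)}$, whether the numbering is kept or redrawn.*

*Proof.* Combine Theorem 3.2 with Theorem 4.1(a) and Theorem 5.2, taking the largest admissible $p$ and $L$. □

## 6. Conclusions

Under the least-index rule, low iteration counts are not guaranteed by the bilinear algorithm, since two objectives can force exponentially many iterations. That behavior, however, depends on the numbering of the variables. A random permutation of the columns reduces the expected count to at most $e^{2\sqrt n}$ on every problem. Drawing a new permutation at each iteration at most doubles this bound and can be far better on particular problems, but its worst case has an exponent of the same order.

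Two gaps remain. For a kept numbering, the constant multiplying $\sqrt n$ in the exponent lies between $1$ and $2$. For a redrawn numbering and polynomially many objectives, the order of the exponent lies between $n^{1/3}$ and $n^{1/2}$.
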